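# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR R-SPLINE WITH STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nagaraj and Pasupathy (2013) state that R-SPLINE with sampled and relaxed constraints converges almost surely to the set of local minimizers, even on unbounded domains. We show that this statement is false as printed, and give a short proof of a corrected one. We assume pointwise consistent estimators, finite feasible level sets, a summable probability of rejecting a point at which a constraint binds, and a descent solver that, like SPLINE, cannot jump arbitrarily far. Then, almost surely, the iterates either converge or tend to infinity. The second outcome is excluded if the domain is finite, or if the search is restarted at the initial point infinitely often, however sparsely. The proof is a single induction inside one finite level set and needs no large-deviation theory.

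## 1 INTRODUCTION

We study local simulation optimization on a subset of the integer lattice, when the objective and the constraints must both be estimated. For deterministic constraints, the available methods include COMPASS (Hong and Nelson 2006), R-SPLINE (Wang, Pasupathy, and Schmeiser 2013), and the adaptive sampling line search of Ragavan, Hunter, Pasupathy, and Taaffe (2022). Nagaraj and Pasupathy (2013), henceforth NP, adapt R-SPLINE to stochastic constraints. Their main result, Theorem 2, asserts convergence with probability one (wp1) to the set of local minimizers on a possibly unbounded feasible region. Their later work on cgR-SPLINE (Nagaraj and Pasupathy 2015) adds random restarts and treats the difficulties caused by binding constraints.

In this paper, we ask how little is needed to prove such a result. NP use two large-deviation lemmas to control the sample-path feasible region and a sample-path level set over the whole domain. Both lemmas pass from "each point is eventually classified correctly" to "eventually all points are classified correctly", which is invalid on an infinite set. In Example 1 below, all of NP's hypotheses hold and every iterate is infeasible. *We therefore do not prove their Theorem 2 as printed: it is false.*

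Our argument does not try to control the whole domain. A descent method can leave a finite level set only by accepting some first point outside it. For SPLINE there are finitely many candidates for that point, and pointwise consistency eventually rules them all out. Under consequences of the hypotheses that NP use, this gives the following.

- The unmodified algorithm converges on almost every path on which it does not tend to infinity (Theorem 1). On a finite domain it therefore converges wp1.
- On any domain, NP's full conclusion holds if the search returns to the initial point infinitely often. It also holds if each iteration uses fresh samples and starts from the better of the initial point and the previous iterate (Theorem 2).

Several ingredients are borrowed. That estimates eventually order a finite set correctly is used by NP and is standard in sample-average approximation (Kleywegt, Shapiro, and Homem-de-Mello 2002). Trapping a descent method in a level set is the idea of the capture theorem (Bertsekas 1999). Deducing convergence from recurrence, and enforcing recurrence by resetting, are familiar in stochastic approximation (Kushner and Clark 1978, Chen 2002). As we recall, Cooper, Hunter, and Nagaraj (2020) also keep the initial point among the candidates at every iteration. Our contribution is to replace NP's two lemmas with a first-exit argument, and to show by example why a correction is needed.

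Section 2 describes the problem and the method, Section 3 contains the proofs and examples, and Section 4 concludes.

## 2 PROBLEM STATEMENT AND SOLUTION METHOD

Let $\mathbb X\subseteq\mathbb Z^d$, let $g,h_1,\dots,h_c$ be real functions on $\mathbb X$, and give each $x\in\mathbb X$ a neighborhood $N(x)\subseteq\mathbb X$. Put $\mathcal F=\{x\in\mathbb X:h_i(x)\le0\text{ for all }i\}$, and let $G$ equal $g$ on $\mathcal F$ and $\infty$ elsewhere. We seek a point of

$$M^*(N)=\{x\in\mathcal F: G(x)\le G(y)\text{ for all }y\in N(x)\}.$$

Iteration $k$ uses estimators $\hat g_k$ and $\hat h_{i,k}$ based on a sample size $m_k\to\infty$, and deterministic tolerances $\epsilon_{i,k}>0$ that tend to zero. As in NP, we assume throughout that $\hat g_k(x)\to g(x)$ and $\hat h_{i,k}(x)\to h_i(x)$ wp1 for each $x$. Put

$$\mathcal F_k=\{x\in\mathbb X:\hat h_{i,k}(x)<\epsilon_{i,k}\text{ for all }i\},$$

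and let $G_k$ equal $\hat g_k$ on $\mathcal F_k$ and $\infty$ elsewhere. The sample-path problem is

$$P_k:\quad\text{find }x\in\mathcal F_k\text{ such that }G_k(x)\le G_k(y)\text{ for all }y\in N(x).$$

**Algorithm 1** R-SPLINE with a choice of starting point

1. Set $X_0^*=x_0$, where $x_0\in\mathcal F$ is given.
2. For $k=1,2,\dots$, choose $Y_k\in\{x_0,X_{k-1}^*\}$, run the solver on $P_k$ from $Y_k$, and call the output $X_k^*$.

NP's algorithm always takes $Y_k=X_{k-1}^*$. Like them, we suppose that the simulation budget allows the solver to finish. On a lattice, convergence to $M^*(N)$ means that $X_k^*\in M^*(N)$ for all large $k$.

We use two properties of the solver.

**(S1) Descent.** If $Y_k\in\mathcal F_k$, the solver moves from $Y_k$ through finitely many incumbents, never increasing $G_k$, and stops at a solution $X_k^*$ of $P_k$. If $Y_k\notin\mathcal F_k$, we ask only that $X_k^*\in\mathcal F_k\cup\{x_0\}$.

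**(S2) Finite reach.** For every finite $S\subseteq\mathbb X$ there is a finite $T\supseteq S$, not depending on $k$ or on the estimates, with the following property. If a run starts in $S\cap\mathcal F_k$ and leaves $S$, its first incumbent outside $S$ lies in $T$.

Property (S1) is what NP take SPLINE to provide. When $\mathbb X$ is finite, every solver satisfies (S2) with $T=\mathbb X$.

**Remark 1** SPLINE (Wang, Pasupathy, and Schmeiser 2013) satisfies (S2) on any domain. It changes its incumbent in three ways:

- by enumerating a finite neighborhood;
- by evaluating a simplex within a fixed distance of the incumbent;
- by a line search from the incumbent, with trial points rounded to the lattice. The step begins at a fixed length and is multiplied by a fixed factor $\rho$ only after a trial point is accepted.

Suppose that all incumbents so far lie in a set $S$ of diameter $D$. An accepted step then has length at most $D+\sqrt d$, so the trial point that follows it is within $\rho(D+\sqrt d)+\sqrt d$ of $S$. We may therefore take $T$ to consist of the neighbors of points of $S$, together with all points within a distance $R(D)$ of $S$, where $R(D)$ depends on $S$ only through $D$.

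## 3 MAIN RESULTS

For comparison, we first record NP's four assumptions.

- **(A1)** $k/m_k\to0$.
- **(A2)** The errors $h_i(x)-\hat h_{i,k}(x)$ obey large-deviation principles with rate functions $I_{i,x}$, and $\inf_x\min(I_{i,x}(-\epsilon),I_{i,x}(\epsilon))>0$ for each $\epsilon>0$.
- **(A3)** The same holds for the errors in $g$.
- **(A4)** For each $z\in\mathbb X$ there is $\delta>0$ such that $\{x\in\mathbb X:g(x)\le g(z)+\delta\}$ is finite.

NP use (A2) and (A3) only through the bound

$$\Pr\{|\hat f_k(x)-f(x)|>\epsilon\}\le e^{-\eta m_k},\qquad f\in\{g,h_1,\dots,h_c\},\quad k\ge k_0,\tag{1}$$

with $\eta>0$ and $k_0$ independent of $x$ and $\epsilon$. This is stronger than a large-deviation principle provides, and we regard it as the form of (A2) and (A3) on which their proofs rest. Our three assumptions below follow from (A1), (A4) and (1), and are much weaker.

**Assumption 1** If $x\in\mathcal F$ and $h_i(x)=0$, then $\sum_k\Pr\{\hat h_{i,k}(x)\ge\epsilon_{i,k}\}<\infty$.

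This follows from (A1) and (1) with $\epsilon=\epsilon_{i,k}/2$. It is void when no constraint binds. For means of independent replications with finite variance, Chebyshev's inequality gives it whenever $\sum_k(m_k\epsilon_{i,k}^2)^{-1}<\infty$.

**Lemma 1** Under Assumption 1, wp1 every $x\in\mathcal F$ lies in all but finitely many $\mathcal F_k$, and every $x\notin\mathcal F$ lies in only finitely many. In particular, wp1, $G_k(x)\to G(x)$ for every $x\in\mathbb X$.

*Proof.* If $h_i(x)\ne0$, then $\hat h_{i,k}(x)-\epsilon_{i,k}$ converges to $h_i(x)$ wp1 and so eventually has the same sign. If $x\in\mathcal F$ and $h_i(x)=0$, it is eventually negative wp1 by the Borel–Cantelli lemma. There are only countably many pairs $(x,i)$. □

The next assumption holds under (A4), and also whenever $\mathcal F$ is finite. It thus covers the settings of both of NP's convergence theorems.

**Assumption 2** For each $z\in\mathcal F$, the set $\{x\in\mathcal F:g(x)\le g(z)\}$ is finite.

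Intuitively, a late search that starts in a given finite level set can neither leave that set nor stop at a wrong point in it. The next search then starts in the same set.

**Theorem 1** Suppose that (S1), (S2) and Assumptions 1 and 2 hold. For any rule for choosing $Y_k$, wp1 either $X_k^*\in M^*(N)$ for all large $k$, or $\|Y_k\|\to\infty$.

*Proof.* Fix a path on which Lemma 1 holds and $\|Y_k\|\not\to\infty$. Some point $z$ then equals $Y_k$ infinitely often. Either $z=x_0$ or $z\in\mathcal F_{k-1}$ infinitely often, so $z\in\mathcal F$. The set

$$S=\{x\in\mathbb X:G(x)\le\max(g(z),g(x_0))\}$$

is finite by Assumption 2. Take $T\supseteq S$ from (S2). Since $T$ is finite, Lemma 1 gives $K$ such that, for all $k\ge K$, we have $S\subseteq\mathcal F_k$ and

$$G(x)<G(y)\ \Longrightarrow\ G_k(x)<G_k(y)\qquad(x,y\in T).\tag{2}$$

Suppose that $k\ge K$ and $Y_k\in S$. A first incumbent $y$ outside $S$ would lie in $T$ and satisfy $G(Y_k)<G(y)$. By (2), this contradicts descent, so $X_k^*\in S$. A neighbor $x$ of $X_k^*$ with $G(x)<G(X_k^*)$ would also lie in $S$. By (2), this contradicts the fact that $X_k^*$ solves $P_k$.

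Hence $X_k^*\in M^*(N)$ and $Y_{k+1}\in\{x_0,X_k^*\}\subseteq S$. Since $Y_k=z\in S$ for some $k\ge K$, induction completes the proof. □

It remains to prevent the starting points from escaping. NP's proof takes for granted that $G_k(X_k^*)\le G_k(x_0)$, which a warm start does not ensure. Two natural ways to ensure it are to start always at $x_0$, or to start at the better of $x_0$ and $X_{k-1}^*$. The next theorem covers both. Only the second needs any uniformity in $x$.

**Assumption 3** For each $\epsilon>0$, $\sup_{x\in\mathbb X}\Pr\{\hat g_k(x)<g(x)-\epsilon\}\to0$.

This follows from (1). For means of independent replications, uniformly bounded variances suffice.

**Theorem 2** Suppose that (S1), (S2) and Assumptions 1 and 2 hold. Then $\{X_k^*\}$ converges wp1 to $M^*(N)$ in each of the following cases.

(i) $\mathbb X$ is finite.

(ii) $Y_k=x_0$ for infinitely many $k$.

(iii) $Y_k$ minimizes $G_k$ over $\{x_0,X_{k-1}^*\}$, the function $\hat g_k$ is independent of $X_{k-1}^*$, and (A4) and Assumption 3 hold.

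*Proof.* By Theorem 1, it suffices to show that $\Pr\{\|Y_k\|\to\infty\}=0$. This is immediate in cases (i) and (ii).

In case (iii), choose $\delta>0$ so that $L=\{x\in\mathbb X:g(x)\le g(x_0)+2\delta\}$ is finite. If $Y_k\notin L$ and $G_k(x_0)\le g(x_0)+\delta$, then $Y_k=X_{k-1}^*$ and

$$\hat g_k(X_{k-1}^*)\le G_k(x_0)<g(X_{k-1}^*)-\delta.$$

Conditioning on $X_{k-1}^*$ gives

$$\Pr\{Y_k\notin L\}\le\Pr\{G_k(x_0)>g(x_0)+\delta\}+\sup_x\Pr\{\hat g_k(x)<g(x)-\delta\}.$$

Both terms tend to zero, by Lemma 1 and Assumption 3. Fatou's lemma now gives $\Pr\{\|Y_k\|\to\infty\}\le\liminf_k\Pr\{Y_k\notin L\}=0$. □

**Remark 2** In case (ii) the restarts may be arbitrarily sparse, and the estimators may depend on one another in any way. The independence in case (iii) holds when every iteration uses fresh random numbers. Common random numbers within an iteration are allowed.

NP's Theorems 3 and 4 give exponential rates on finite domains. Both follow from one union bound, which does not involve the solver.

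**Theorem 3** Let $\mathbb X$ be finite. Let $\Delta>0$ be less than half of every nonzero number among the $|h_i(x)|$ and the $|g(x)-g(y)|$. Once all $\epsilon_{i,k}\le\Delta$, the probability that a point outside $M^*(N)$ solves $P_k$ is at most

$$\sum_{x\in\mathbb X}\ \sum_{f\in\{g,h_1,\dots,h_c\}}\Pr\{|\hat f_k(x)-f(x)|>\Delta\}\ +\sum_{x\in\mathcal F}\ \sum_{i:\,h_i(x)=0}\Pr\{\hat h_{i,k}(x)\ge\epsilon_{i,k}\}.$$

The terms involving constraints alone bound the probability that an infeasible point solves $P_k$. Under (A1) and (1), both bounds are $O(e^{-\eta m_k})$, and hence $O(e^{-\eta k})$.

*Proof.* If none of the events involving constraints occurs, then $\mathcal F_k=\mathcal F$. If none of the remaining events occurs either, then $g(x)<g(y)$ implies $\hat g_k(x)<\hat g_k(y)$, so every solution of $P_k$ lies in $M^*(N)$. Under (1), each of the finitely many terms is at most $e^{-\eta m_k}$ for large $k$. □

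We now show that NP's statement needs correcting and that our conditions cannot simply be deleted. In all four examples, $c=1$, $m_k=k^2$, and $N(x)$ consists of the points of $\mathbb X$ within Euclidean distance one of $x$.

**Example 1** (*NP's Theorems 1 and 2 fail as printed.*) Let $\mathbb X=\mathbb Z^2$, $g(x)=\|x\|_1$, $h_1=g-\tfrac12$, $\epsilon_{1,k}=1/(2k)$ and $x_0=0$. Then $\mathcal F=M^*(N)=\{0\}$, and (A1) and (A4) hold.

Let $\gamma_0=0,\gamma_1,\gamma_2,\dots$ be a random walk whose steps are $(1,0)$ or $(0,1)$ with equal probability. Put $n_0=0$, $n_k=\lceil e^{2m_{k+1}}\rceil$ and $A_k=\{\gamma_n:n_{k-1}\le n\le n_k\}$. Define

$$\hat g_k=-g\ \text{ on }A_k,\qquad \hat g_k=g\ \text{ off }A_k,\qquad \hat h_{1,k}=\hat g_k-\tfrac12.$$

The estimates at $x$ are exact once $n_{k-1}>\|x\|_1$. They are therefore consistent, and (A2) and (A3) hold with rate functions that are infinite away from zero. Moreover, $x\in A_k$ requires $\gamma_n=x$ with $n=\|x\|_1\ge n_{k-1}$. For $k\ge2$ this has probability at most

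$$\binom{n}{\lfloor n/2\rfloor}2^{-n}\le n^{-1/2}\le e^{-m_k},$$

so even (1) holds, with $\eta=1$.

Here $\mathcal F_k=A_k\cup\{0\}$. Each point of $A_k$ other than $\gamma_{n_k}$ has a better neighbor, namely the next point of the walk. The only solutions of $P_k$ are thus $\gamma_{n_k}$ and, for $k\ge2$, the origin. In particular, $X_1^*=\gamma_{n_1}$. If $k\ge2$ and the search starts at $X_{k-1}^*=\gamma_{n_{k-1}}$, its initial value $-n_{k-1}$ is below $G_k(0)=0$. Descent then forces $X_k^*=\gamma_{n_k}$.

So for *every* solver satisfying (S1), the iterates of NP's algorithm are all infeasible and tend to infinity, on every path. The starting rule in Theorem 2(iii) produces the same iterates, so independence cannot be dropped from that case.

Infinite rate functions are not essential. Add to all estimates at iteration $k$ a common term $B_kZ_k$, where $B_k$ is Bernoulli with mean $e^{-m_k}$, $Z_k$ is standard normal, and all these variables are independent of each other and of the walk. The rate functions now equal $1$ away from zero, and (1) holds with $\eta=\tfrac12$. The same divergence occurs on the event that every $B_k=0$, which has positive probability.

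**Example 2** (*Fresh samples alone do not suffice.*) Let $\mathbb X=\{1,2,\dots\}$, $g(x)=-1/x$ and $h_1=\hat h_{1,k}=-1$. Take $x_0>2R+2$, where $R=R(1)\ge1$ is as in Remark 1. With $j=x_0+k$, set

$$\hat g_k(j-1)=-2/j,\qquad \hat g_k(j)=-3/j,\qquad \hat g_k=g\ \text{ elsewhere}.$$

These estimators are deterministic, so independence is trivial. They are eventually exact at each point, and their errors are at most $2/j$. Hence (A1)–(A4) and Assumptions 1–3 hold.

Apart from $j$, any other point at least as good as $j-1$ is at most $j/2$, and so lies farther than $R$ from $\{j-1,j\}$. Started at $j-1$, SPLINE must therefore return $j$. Under NP's starting rule $X_k^*=x_0+k$, whereas $M^*(N)=\{1\}$.

**Example 3** (*Finite reach cannot be dropped.*) Let $\mathbb X=\{0,1,\dots\}$, $g(x)=x$, $h_1=\hat h_{1,k}=-1$ and $x_0=0$. Let the $U_k$ be independent, with $U_k$ uniform on $\{1,\dots,\lceil e^{m_k}\rceil\}$. Set $\hat g_k(U_k)=-1$ and $\hat g_k=g$ elsewhere. Then (1) holds, and the estimators are consistent by the Borel–Cantelli lemma. A solver that jumps to the global minimizer of $G_k$ satisfies (S1), but returns $U_k\notin M^*(N)$ from any starting point.

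**Example 4** (*Assumption 1 cannot be dropped.*) This is the effect of binding constraints discussed by Nagaraj and Pasupathy (2015). Let $\mathbb X=\{0,1\}$, $x_0=1$, $g(x)=x$ and $h_1(x)=-x$. All estimates are exact except $\hat h_{1,k}(0)$, which is the mean of $m_k$ fresh standard normal variables. Take $\epsilon_{1,k}=m_k^{-1/2}$. The events $\{0\notin\mathcal F_k\}$ are independent and have the same positive probability. Hence wp1, $X_k^*=1\notin M^*(N)$ infinitely often.

## 4 CONCLUDING REMARKS

Under (S1), (S2) and Assumptions 1 and 2, escape to infinity is almost surely the only way for R-SPLINE to fail. Proving this requires the estimates to order just one finite set correctly. Large-deviation bounds are useful for rates, and for choosing tolerances at binding constraints, but the convergence argument does not need them. Escape can occur under NP's hypotheses, and an occasional return to the initial point prevents it. We have not studied which restart schedule performs best in finite time.
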